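# A Short Convergence Proof for Stateless Gradient Descent on Positive Linear Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Awerbuch and Khandekar (STOC 2008) gave *stateless* distributed algorithms for packing and covering linear programs and proved that they converge in polylogarithmically many rounds. We give one short, self-contained proof for both algorithms, leaving their update rules and parameters unchanged. It rests on the observation that, over a long enough window of rounds, the coordinatewise maximum (for covering, minimum) of the dual vectors is nearly dual feasible. Weak duality then yields a linear recurrence for the potential.

The shorter proof also gives more. Let the $m\times n$ constraint matrix be in normal form, with non-zero entries in $[1,A_{\max}]$, and let $0<\epsilon\le1/6$. From any feasible start, the packing solution stays feasible and is $(1+6\epsilon)$-approximate in *every* round after the first $\tilde O(\ln^2(mA_{\max})\ln(nA_{\max})/\epsilon^4)$ synchronous rounds. A similar statement holds for covering, with a logarithmic dependence on the starting point. The original bounds grow as $\epsilon^{-5}$ and limit only the number of bad rounds.

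**Keywords:** Packing and covering, stateless algorithms, gradient descent, weak duality

## 1. INTRODUCTION

The algorithms of Awerbuch and Khandekar [2] take three lines to state. Each agent prices the constraints it can see, and then scales its variable up, scales it down, or leaves it alone. Their analysis is much longer, taking ten lemmas in two parallel developments. This paper replaces it with four short lemmas that treat packing and covering together.

### 1.1 The model

**Distributed packing and covering.** For non-negative $A\in\mathbb R^{m\times n}$ and positive $b,c$, consider the dual pair

$$\max\{c\cdot x\mid Ax\le b,\ x\ge0\},\qquad \min\{b\cdot y\mid A^\top y\ge c,\ y\ge0\}.$$

To solve either program, we give each of its variables to a separate agent. An agent knows its own coefficients and a few global size parameters. It observes the relative load of the constraints that contain its variable, and nothing else. Models of this kind go back to Papadimitriou and Yannakakis [8].

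**Stateless algorithms.** An algorithm is stateless if each update depends only on the agent's current value and current observations. Its analysis must therefore allow any feasible starting point. As in the theorems of [2], time is counted in rounds, and in each round all agents apply the update rule once. We do not study asynchronous executions.

### 1.2 Existing work

| Stateless | Problem [citation] | Rounds |
|---|---|---|
| no | packing/covering [6] | $L^2/\epsilon^4$ |
| partly | packing/covering [1] | $L^2/\epsilon^3$ |
| no | packing/covering [5] | $L^2/\epsilon^2$ |
| yes | packing/covering [2] | $L^4/\epsilon^5$ |
| yes | packing, algorithm of [2] [this paper] | $L^3/\epsilon^4$ |
| yes | covering, algorithm of [2] [this paper] | $L^4/\epsilon^4$ |

**Figure 1: Round bounds for a $(1+O(\epsilon))$-approximation, up to lower order factors. Here $L$ is the logarithm of the product of the dimensions, the width, $1/\epsilon$ and, for stateless covering, $y_{\max}$ from Theorem 2.2.**

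**Algorithms with state.** Luby and Nisan [6] gave the first polylogarithmic parallel algorithm. Allen-Zhu and Orecchia [1] and Diakonikolas and Orecchia [5] obtained faster algorithms through convex optimization, and Diakonikolas and Kornowski [4] recently reached parallel depth $\tilde O(1/\epsilon)$. These results concern other update rules and do not imply the theorems of [2]. In particular, the main theorems of [1, 5] use a prescribed starting point, allow small constraint violations along the way, and obtain the covering solution by averaging over the run.

**Stateless algorithms.** The simplest earlier proof of these theorems that we know is the original one, and all our comparisons refer to its STOC version. It first shows that approximate complementary slackness holds after a warm-up. It then classifies intervals of rounds as stationary or unstationary. The unstationary ones are counted using the potential. The stationary ones are shown to be near-optimal by contradiction, through an average weighted by an optimal solution. For covering, all of this is repeated, with a rescaled matrix in the last step. Marašević, Stein and Zussman [7] extend the approach to fair packing with a longer analysis, and rely on [2] for the linear case.

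**Ideas that we reuse.** The algorithms and the potential are from [2]. So are the feasibility argument, the estimates in Lemma 3.2, and the observation that a variable cannot grow for many rounds in a row. We prove all of these again in the form we need. Treating the potential as an optimality gap, and charging large gradient coordinates to its decrease, follows [1, 5]. Bhaskar and Fleischer [3] used a coordinatewise maximum of exponential weights over time as a dual solution, for an online algorithm whose variables only increase. Our contribution is to apply such an envelope to windows of a non-monotone process, and to derive from it the recurrence (1) below.

## 2. OUR RESULTS AND TECHNIQUES

**The normal form.** As in [2], we rescale so that $b=\mathbb 1$, $c=\mathbb 1$, and every non-zero entry of $A$ lies in $[1,A_{\max}]$. We assume that $A$ has no zero column, since otherwise the packing LP is unbounded and the covering LP is infeasible. We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathrm{OPT}$ for the optimum of the program being solved. A feasible solution is *$\rho$-approximate* if its value is within a factor $\rho$ of $\mathrm{OPT}$.

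**One algorithm for both programs.** We use the following dictionary.

| | sign $s$ | matrix $B$ | size $K\times N$ of $B$ | solution $z$ | dual vector $w$ | step $\beta$ |
|---|---|---|---|---|---|---|
| packing | $+1$ | $A$ | $m\times n$ | $x$ | $y$ | $\alpha/(10\mu)$ |
| covering | $-1$ | $A^\top$ | $n\times m$ | $y$ | $x$ | $\alpha/(20\mu)$ |

The other parameters are

$$\mu=\frac1\epsilon\ln\frac{KA_{\max}}{\epsilon},\qquad \alpha=\frac\epsilon4,\qquad \delta=\frac{\beta}{NA_{\max}}.$$

Let $B_k$ be row $k$ of $B$, and let $B_j^\top$ be row $j$ of $B^\top$. With this notation, Figure 2 is exactly the packing algorithm of [2] for $s=+1$ and exactly their covering algorithm for $s=-1$.

> Given a feasible $z$, do the following in each round.
>
> 1. Set $w_k=\exp[s\mu(B_kz-1)]$ for all $k$, and $d_j=s(B_j^\top w-1)$ for all $j$.
> 2. For all $j$:
>    - if $d_j\le-\alpha$, *raise* $z_j$ to $\max\{(1+\beta)z_j,\delta\}$;
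>    - if $d_j\ge\alpha$, *lower* $z_j$ to $(1-\beta)z_j$.

**Figure 2: The Awerbuch–Khandekar algorithms in a common form.**

**Main result.** As in [2], $\tilde O$ hides factors polynomial in $\ln(1/\epsilon)$ and $\ln\ln(mnA_{\max})$. Logarithms in asymptotic bounds are taken to be at least 1.

**THEOREM 2.1.** *Let $0<\epsilon\le1/6$. From any feasible start, the packing algorithm keeps $x$ feasible, and $x$ is $(1+6\epsilon)$-approximate in every round after the first*

$$\tilde O\left(\frac{\ln^2(mA_{\max})\cdot\ln(nA_{\max})}{\epsilon^4}\right).$$

**THEOREM 2.2.** *Let $0<\epsilon\le1/6$. From any feasible start $y(0)$, the covering algorithm keeps $y$ feasible, and $y$ is $(1+6\epsilon)$-approximate in every round after the first*

$$\tilde O\left(\frac{\ln^2(nA_{\max})\cdot\ln(mA_{\max})\cdot\ln(mnA_{\max}y_{\max})}{\epsilon^4}\right),$$

*where $y_{\max}=\max\{1,\max_i y_i(0)\}$.*

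These imply Theorems 2.1 and 2.2 of [2], which bound the number of bad rounds by $\tilde O(\ln^2(mA_{\max})\ln^2(nA_{\max})/\epsilon^5)$ and $\tilde O(\ln^2(nA_{\max})\ln^2(mnA_{\max}y_{\max})/\epsilon^5)$ respectively. Two conventions in our statements are implicit in [2], and both are needed.

- *The factor $1+6\epsilon$.* This is the factor proved in [2, Theorems 3.8 and 4.7]. Running the algorithm with $\epsilon/6$ gives $1+\epsilon$ within the same bounds. Some rescaling is unavoidable: for $m$ copies of the constraint $x\le1$, the fixed point $x=1-(\ln m)/\mu$ tends to $1-\epsilon<1/(1+\epsilon)$ as $m$ grows.
- *The convention $y_{\max}\ge1$.* Take the single constraint $2y_1+y_2+\dots+y_m\ge1$, the start $y(0)=\mathbb 1/m$, and a fixed small $\epsilon$. Then $mnA_{\max}\max_iy_i(0)=2$, yet $y_1$ needs $\Omega(\ln m)$ rounds to reach a constant.

**Intuition.** Consider packing. A variable cannot be raised throughout a window of $\tau\approx\frac1\beta\ln\frac1\delta$ rounds, because it would exceed 1. So each dual constraint $A_j^\top y\ge1$ is nearly satisfied at *some* moment of the window, although the moment depends on $j$. Since $A$ is non-negative, the coordinatewise maximum of the vectors $y$ in the window nearly satisfies *all* the dual constraints. Its value is therefore at least about $\mathrm{OPT}$. It differs from the current $y$ by at most the distance that $y$ travels in the window, and the potential pays for that distance.

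**One recurrence.** We shift the potential of [2] so that it becomes an upper bound $G$ on the error, and prove that for every round $t\ge0$,

$$G(t)\ \le\ 2\epsilon\,\mathrm{OPT}+\frac4\beta\,\bigl(G(t)-G(t+\tau)\bigr).\tag{1}$$

Thus every window shrinks the excess of $G$ over $2\epsilon\,\mathrm{OPT}$ by a factor $1-\beta/4$. No classification of intervals is needed. The envelope and weak duality replace the averaging argument and the rescaled matrix. One tangent line to the exponential, valid in every round, replaces the complementary slackness lemmas.

**Organization.** Section 3 proves both theorems, using no outside result beyond weak LP duality. Section 4 lists open questions.

## 3. PROOF OF THEOREMS 2.1 AND 2.2

We have $\mathrm{OPT}\ge1/A_{\max}$. For packing, this is because $e_1/A_{\max}$ is feasible. For covering, any constraint gives $1\le A_{\max}\|y\|$. Since $\epsilon\le1/6$, we also have $\mu\ge6\ln6>10$. Hence

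$$Ke^{-\mu\epsilon}=\frac{\epsilon}{A_{\max}}\le\epsilon\,\mathrm{OPT},\qquad KA_{\max}e^{-\mu}=\epsilon\, e^{-(1-\epsilon)\mu}\le\frac\alpha8.\tag{2}$$

Note that $z\ge0$ is feasible exactly when $w\le\mathbb 1$. When we discuss a single round, $z,w,d$ are the values at its start and $z',w'$ are the values at its end. When we discuss several, $z(t),w(t),d(t)$ are the values at the start of round $t=0,1,\dots$

### 3.1 Preliminaries

The steps are small enough that $d_j$ keeps its sign while $z_j$ moves.

**LEMMA 3.1 (SMALL STEPS).** *Let $z$ be feasible. Let each $\tilde w_k$ lie between $w_k$ and $w_k'$, and put $\tilde d_j=s(B_j^\top\tilde w-1)$. If $|d_j|\ge\alpha$, then $\tilde d_j$ has the sign of $d_j$ and $|\tilde d_j|\ge|d_j|/2$. Moreover, $z'$ is feasible.*

PROOF. Each $z_j$ changes by at most $\beta z_j+\delta$, so $|B_k(z'-z)|\le\beta(B_kz+1)$. This is at most $\alpha/(5\mu)$ for every packing row, and for every covering row with $B_kz\le3$. For these rows, $|w'_k-w_k|\le(e^{\alpha/5}-1)w_k\le\frac\alpha4w_k$. A covering row with $B_kz>3$ has $B_kz'\ge(1-\beta)B_kz>2$, so both $w_k$ and $w'_k$ are at most $e^{-\mu}$.

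In all cases $|\tilde w_k-w_k|\le\frac\alpha4w_k+e^{-\mu}$. Multiply by $B_{kj}$, sum over $k$, and use (2) and $B_j^\top w\le1+|d_j|$. For $|d_j|\ge\alpha$ this gives

$$|\tilde d_j-d_j|\ \le\ \frac\alpha4\,(1+|d_j|)+\frac\alpha8\ \le\ \Bigl(\frac\alpha4+\frac38\Bigr)|d_j|\ \le\ \frac{|d_j|}2,$$

which proves the first claim.

Clearly $z'\ge0$. If $w'_k\le w_k$, then $w'_k\le1$. Otherwise some $j$ has $B_{kj}\ge1$ and $s(z'_j-z_j)>0$, and the update rule then implies $B_j^\top w\le1-\alpha$. The first claim with $\tilde w=w'$ gives $w'_k\le B_j^\top w'<1$. So $z'$ is feasible. $\square$

By induction, the solution is feasible in every round.

### 3.2 The potential

Define

$$G=\frac{\|w\|}{\mu}+s\,(\mathrm{OPT}-\|z\|).$$

Its gradient with respect to $z$ is $d$. Feasibility makes the second term non-negative, so

$$\bigl|\,\mathrm{OPT}-\|z\|\,\bigr|\le G.\tag{3}$$

Let $D=G(z)-G(z')$ be the drop of the potential in one round.

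**LEMMA 3.2 (POTENTIAL DECREASE).** *In every round,*

$$\text{(a)}\quad\|w'-w\|\le\frac{D}{2\beta},\qquad\qquad\text{(b)}\quad z\cdot d\le\alpha\|z\|+\frac{2D}{\beta}.$$

*In particular, $G$ never increases.*

PROOF. By the mean value theorem, $w'_k-w_k=s\mu\,\tilde w_k\,B_k(z'-z)$ for some $\tilde w_k$ between $w_k$ and $w'_k$. Sum over $k$ and define $\tilde d$ as in Lemma 3.1. Then

$$D=-\sum_j\tilde d_j\,(z'_j-z_j)=\sum_j|\tilde d_j|\,|z'_j-z_j|.\tag{4}$$

The second equality holds because a variable that moves does so against the sign of $d_j$, which is also the sign of $\tilde d_j$.

(a) A variable that moves has $|\tilde d_j|\ge\alpha/2$, so $B_j^\top\tilde w\le1+|\tilde d_j|\le\frac3\alpha|\tilde d_j|$. Using (4) and $\beta\le\alpha/(10\mu)$,

$$\|w'-w\|\ \le\ \mu\sum_j(B_j^\top\tilde w)\,|z'_j-z_j|\ \le\ \frac{3\mu}{\alpha}D\ \le\ \frac D{2\beta}.$$

(b) If $d_j<\alpha$, then $z_jd_j\le\alpha z_j$. If $d_j\ge\alpha$, then $|z'_j-z_j|=\beta z_j$, so $z_jd_j\le\frac2\beta|\tilde d_j|\,|z'_j-z_j|$. Sum over $j$ and use (4). $\square$

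Next we bound $G$ by its drop and by the *dual error*

$$E=\max\{0,\ s\,(\mathrm{OPT}-\|w\|)\}.$$

**LEMMA 3.3 (TANGENT BOUND).** *In every round, $G\le\frac32\epsilon\,\mathrm{OPT}+2E+\frac3\beta D$.*

PROOF. The exponential lies above its tangent at the point $\ln w_k=s\mu(B_kz-1)$. Evaluating both at $-\mu\epsilon$ gives

$$e^{-\mu\epsilon}\ \ge\ w_k\bigl(1-\mu\epsilon-s\mu(B_kz-1)\bigr).$$

Sum over $k$, divide by $\mu>10$, and use (2):

$$\frac{\|w\|}\mu\ \le\ \frac{\epsilon}{10}\mathrm{OPT}+\epsilon\|w\|+s\,(w^\top Bz-\|w\|).$$

Add $s(\mathrm{OPT}-\|z\|)$ to both sides. Since $z\cdot d=s(w^\top Bz-\|z\|)$, we obtain

$$G\ \le\ \frac{11\epsilon}{10}\,\mathrm{OPT}+(1-s\epsilon)\,s\,(\mathrm{OPT}-\|w\|)+z\cdot d.$$

The middle term is at most $(1+\epsilon)E$. By Lemma 3.2(b) and (3), the last term is at most $\alpha(\mathrm{OPT}+G)+2D/\beta$. Therefore

$$(1-\alpha)\,G\ \le\ 1.35\,\epsilon\,\mathrm{OPT}+(1+\epsilon)E+\frac{2D}\beta.$$

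Dividing by $1-\alpha\ge0.9$ proves the lemma. $\square$

### 3.3 Convergence of the dynamics

Let $\tau=1+\lceil\log_{1+\beta}(2/\delta)\rceil$.

**LEMMA 3.4 (ENVELOPE).** *For every $t\ge0$, we have $E(t)\le\alpha\,\mathrm{OPT}+\frac1{2\beta}\bigl(G(t)-G(t+\tau)\bigr)$.*

PROOF. No variable is raised in all of the rounds $t,\dots,t+\tau$. Indeed, raising $z_j$ in the first $\tau$ of them gives $z_j(t+\tau)\ge\delta(1+\beta)^{\tau-1}\ge2$. For packing, this contradicts feasibility. For covering, it makes $w_k(t+\tau)\le e^{-\mu}$ whenever $B_{kj}>0$. Then $B_j^\top w(t+\tau)\le\alpha/8$ by (2), so $z_j$ is not raised in round $t+\tau$.

Hence every $j$ has a round $r\in[t,t+\tau]$ with $d_j(r)>-\alpha$. Define $\hat w$ from $w(t),\dots,w(t+\tau)$ as follows.

- For packing, $\hat w$ is their coordinatewise maximum. Then $A^\top\hat w\ge(1-\alpha)\mathbb 1$, so weak duality gives $\|\hat w\|\ge(1-\alpha)\mathrm{OPT}$.
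- For covering, $\hat w$ is their coordinatewise minimum. Then $A\hat w\le(1+\alpha)\mathbb 1$, so weak duality gives $\|\hat w\|\le(1+\alpha)\mathrm{OPT}$.

In both cases $s(\mathrm{OPT}-\|\hat w\|)\le\alpha\,\mathrm{OPT}$, and so $E(t)\le\alpha\,\mathrm{OPT}+\|\hat w-w(t)\|$. Each $\hat w_k$ is a value that $w_k$ takes during the window. Thus, by Lemma 3.2(a),

$$\|\hat w-w(t)\|\ \le\sum_{r=t}^{t+\tau-1}\|w(r+1)-w(r)\|\ \le\ \frac{G(t)-G(t+\tau)}{2\beta}.\qquad\square$$

PROOF OF THEOREMS 2.1 AND 2.2. Feasibility was shown in Lemma 3.1. Substituting Lemma 3.4 and $D(t)\le G(t)-G(t+\tau)$ into Lemma 3.3 gives (1). Rearranged, (1) says

$$G(t+\tau)-2\epsilon\,\mathrm{OPT}\ \le\ \Bigl(1-\frac\beta4\Bigr)\bigl(G(t)-2\epsilon\,\mathrm{OPT}\bigr).$$

Suppose that $G(t_0)\le R\cdot\mathrm{OPT}$ for some round $t_0$ and some $R\ge1$. Since $G$ never increases, it follows that $G(t)\le3\epsilon\,\mathrm{OPT}$ for all

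$$t\ \ge\ t_0+\tau\Bigl\lceil\frac4\beta\ln\frac R\epsilon\Bigr\rceil.\tag{5}$$

By (3), the solution in all these rounds is $(1+6\epsilon)$-approximate, because $1/(1-3\epsilon)\le1+6\epsilon$ for $\epsilon\le1/6$. It remains to choose $t_0$ and $R$.

*Covering.* Since $w\le\mathbb 1$, we have $G(0)\le n+my_{\max}\le2mn\,y_{\max}$. Take $t_0=0$ and $R=2mnA_{\max}y_{\max}$.

*Packing.* Here $G(0)\le m+\mathrm{OPT}\le2mA_{\max}\mathrm{OPT}$. Also $E\le\mathrm{OPT}$ in every round, so Lemma 3.3 gives $G(t)\le3\,\mathrm{OPT}+\frac3\beta(G(t)-G(t+1))$. Thus each single round shrinks the excess of $G$ over $3\,\mathrm{OPT}$ by a factor $1-\beta/3$. Take $t_0=\lceil\frac3\beta\ln(2mA_{\max})\rceil=O(\beta^{-2})$ and $R=4$.

Finally,

$$\frac1\beta=\tilde O\Bigl(\frac{\ln(KA_{\max})}{\epsilon^2}\Bigr),\qquad\tau=\tilde O\Bigl(\frac{\ln(NA_{\max})}{\beta}\Bigr).$$

Substituting these into (5) gives both bounds. $\square$

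## 4. CONCLUSIONS

The convergence of the Awerbuch–Khandekar algorithms follows from one recurrence. Lemma 3.3 bounds the potential by the dual error, and Lemma 3.4 bounds the dual error by the progress made over a window. We do not know whether the resulting $\epsilon^{-4}$ dependence is tight for these algorithms. It would also be interesting to know whether a stateless algorithm that is feasible in every round can match the $\epsilon^{-2}$ dependence of [5], and whether the envelope argument extends to the fair objectives of [7].
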